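\documentclass[11pt,a4paper]{article}
\usepackage{jheppub}
\usepackage{amsthm}

\newcommand{\dd}{\mathrm{d}}
\newcommand{\AdS}{\mathrm{AdS}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\ZZ}{\mathbb{Z}}
\newcommand{\HH}{\mathbb{H}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cJ}{\mathcal{J}}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}

\title{Exact AdS Symmetry in Neural Network Field Theory at Finite Width}
\author{Claude}
\date{Autonomous unpublished manuscript}

\abstract{
We ask when a neural field of finite width on Euclidean $\AdS_{d+1}$ has
a probability law that is exactly invariant under the isometry group. We
consider independent continuous neurons with piecewise Lipschitz
dependence on their parameters, and regulators that change the massive
propagator only at short distances. The answer is governed by
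$n_d=(d+1)(d+2)/2$. Invariant neurons with fewer than $n_d$ parameters
are constant, and those with $n_d$ parameters are mixtures of randomly
translated automorphic functions.

In standard quantization we construct, for every dimension and mass, an
explicit $n_d$-parameter neuron whose covariance is a regulated
propagator. It is built on a signed packing of horoballs. In alternative
quantization an $n_d$-parameter neuron exists precisely when $-m^2$ is a
Laplace eigenvalue of a finite-volume hyperbolic orbifold. For $d\geq2$
this leaves only countably many masses.

We then show that these minimal neurons are incompatible with the BDHM
dictionary. If $4\Delta>d$ and the neuron has a finite fourth moment,
the boundary four-point function diverges at every finite width. One
further parameter suffices to obtain conformally covariant boundary
correlators of all orders at separated points.
}

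\begin{document}
\maketitle

\section{Introduction}
\label{sec:intro}

A neural network with random parameters defines a measure on functions,
which becomes Gaussian at infinite width under mild assumptions
\cite{Neal}. Neural network field theory (NN--FT) treats this measure as
a Euclidean field theory \cite{HMS,Halverson}. One attraction of the
approach is that spacetime symmetry need not be broken by the truncation
to finitely many neurons \cite{MSH}. In flat space the neuron
$\cos(p\cdot x+b)$, with isotropic $p$ and uniform $b$, has a Euclidean
invariant law, and so does every finite network built from it
\cite{Halverson}.

Much is now known about what finite width does not preserve. There are
obstructions to reflection positivity and clustering
\cite{Harvey,FerkoMutchler}, and the finite-width bias of cosine networks
grows with distance relative to the signal \cite{Zhang}. On the other
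hand, any field measure can be encoded in one real parameter if arbitrary
measurable architectures are allowed \cite{FHM}. Conformal correlators
have been obtained from networks through the embedding formalism, using
analytic continuation or parameter weights that need not be probability
densities \cite{HNT}.

Ageev, Ageeva and Bernakevich recently brought NN--FT to anti--de Sitter
space \cite{AAB}. They consider fields of the form
\begin{equation}
 \phi_N(X)=\frac1{\sqrt N}\sum_{i=1}^Na_if_{\eta_i}(X),
 \qquad a_i\sim\mathcal N(0,1),
 \label{eq:network}
\end{equation}
with Bessel--cosine neurons $f_\eta$ that carry $d+2$ parameters each.
The covariance is a regulated massive propagator at every width, and
boundary operators are obtained from the Banks--Douglas--Horowitz--Martinec
(BDHM) limit \cite{BDHM}. These neurons single out a Poincar\'e frame,
however, and the law of $\phi_N$ is not invariant under all isometries of
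AdS. The same is true of the random features used for hyperbolic space in
machine learning, where invariance is imposed on the covariance
\cite{YuDeSa,Azangulov}. Since bulk isometries are the origin of boundary
conformal symmetry \cite{Maldacena,Witten}, it is natural to ask whether
a better neuron exists.

In this work we determine how many parameters an exactly symmetric AdS
neuron needs, and what the smallest ones look like. Throughout, the
$\eta_i$ are independent, the neurons are continuous in $X$, and their
dependence on $\eta$ is piecewise Lipschitz. A regulated propagator means
a continuous invariant covariance that equals the Green function
$G_\Delta$ beyond some geodesic distance $\ell_0$. The relevant number is
the dimension of the isometry group,
\begin{equation}
 n_d=\dim SO(d+1,1)=\tfrac12(d+1)(d+2).
\end{equation}

Our first result is a classification. A symmetric neuron with fewer than
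$n_d$ parameters is constant. With exactly $n_d$ parameters, its
nonconstant part is, up to a sign, a countable mixture of functions
$F(gX)$. Here $F$ is invariant under a lattice $\Gamma$ of isometries and
$g$ is a uniformly random coset. If the covariance is a regulated
propagator in standard quantization, every such lattice has a cusp and
every $F$ is a wave packet of Eisenstein series.

Our second result is that the minimum is attained. In standard
quantization, for all $d$, $m^2$ and $\ell_0$, we exhibit an activation
function $\psi$ such that
\begin{equation}
 f_g(X)=\sum_{v}\pm\,\psi\!\left(\frac{-1}{v\cdot gX}\right)
 \quad\text{satisfies}\quad
 \EE[\phi_N(X)\phi_N(Y)]=G_\Delta(X,Y)
 \label{eq:intro-neuron}
\end{equation}
at distances $\ell(X,Y)\geq\ell_0$. The sum runs over primitive integer
null vectors in two residue classes modulo five, which determine the
sign, and at most one term is nonzero at any point. In alternative
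quantization a minimal neuron exists if and only if $-m^2$ is an $L^2$
eigenvalue of the Laplacian on a finite-volume hyperbolic orbifold. For
$d\geq2$, Mostow rigidity therefore restricts the mass to a countable set.

Our third result concerns the boundary. The cusps that are forced by the
two-point function destroy the four-point function. For every minimal
neuron with a finite fourth moment, and every finite $N$, the BDHM
four-point function at separated points diverges whenever $4\Delta>d$.
This range includes all of standard quantization. With $n_d+1$ parameters
the obstruction disappears. Any continuous invariant field with finite
moments can then be matched exactly, in all correlators, at separations
above $\ell_0$. For $\AdS_5$, for example, a symmetric neuron with the
correct propagator needs exactly $15$ parameters, and one that also has a
finite fourth moment and a boundary four-point function needs exactly $16$.

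Several ingredients have precedents. Measure-preserving actions of simple
Lie groups are known to have discrete stabilizers away from fixed points
\cite{Furstenberg,Zimmer}. For smooth actions this already bounds the
dimension of the space from below. Our classification does not assume
that the group acts on the parameters. Random translates of automorphic
functions appear as invariant random fields in Ref.~\cite{ABLM} and
underlie the bootstrap of Ref.~\cite{KMP}. Invariant random packings and
lattice orbits are studied in Refs.~\cite{BowenRadin,BB}. The cancellation
behind \eqref{eq:intro-neuron} is modeled on the vanishing of diagonal
scattering coefficients for Eisenstein series with characters
\cite{Huxley}. The proof of the boundary obstruction combines an
inequality for sums over distinct indices \cite{Pisier,GPRY} with an
induction on scales in the style of Ref.~\cite{BourgainGuth}. The last
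construction uses randomized telescoping \cite{RheeGlynn} and a smooth
version of the encoding of Ref.~\cite{FHM}. We are not aware of earlier
versions of the three results themselves.

Section~\ref{sec:symmetric} sets up the problem and proves the
classification. Section~\ref{sec:horoball} constructs the minimal
neurons, and Section~\ref{sec:boundary} treats boundary observables.
Section~\ref{sec:discussion} discusses the scope of the results. An
arithmetic calculation and a moment estimate are given in the appendices.

\section{Symmetric neurons in AdS and their automorphic form}
\label{sec:symmetric}

\subsection{Propagators and automorphic functions in AdS: a review}
\label{sec:review}

We take $d\geq1$ and realize Euclidean $\AdS_{d+1}$, with unit radius, as
the hyperboloid
\begin{equation}
 \HH=\{X\in\RR^{d+1,1}:\ X\cdot X=-1,\ X^0>0\}.
\end{equation}
Its base point is $o=(1,0,\ldots,0)$, its geodesic distance is
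$\ell(X,Y)$, and its connected isometry group is $\cG=SO_0(d+1,1)$. A
future-pointing null vector $\xi$ defines the height function
\begin{equation}
 y_\xi(X)=-\frac1{X\cdot\xi}.
\end{equation}
In Poincar\'e coordinates $(z,x)$ adapted to $\xi$ one has $y_\xi=z$. The
sets $\{y_\xi\geq1\}$ are horoballs.

As usual, $\nu=\sqrt{d^2/4+m^2}\geq0$ and $\Delta_\pm=d/2\pm\nu$.
Standard quantization has $\Delta=\Delta_+$. Alternative quantization has
$\Delta=\Delta_-$, and for it we assume $0<\nu<1$ and $\Delta_->0$. In
either case the Green function of $-\nabla^2+m^2$ behaves as
$G_\Delta\sim A_\Delta e^{-\Delta\ell}$ at large distance, with
$A_\Delta>0$ \cite{AAB}.

\paragraph{Spectral measures.}
We use the following facts from harmonic analysis
\cite{Helgason,Wolf,Camporesi}. The spherical function
\begin{equation}
 \varphi_t(X,o)=\int_{S^d}\dd\omega\;y_{(1,\omega)}(X)^{d/2+it},
 \qquad \int_{S^d}\dd\omega=1,
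 \label{eq:spherical}
\end{equation}
is the normalized radial eigenfunction of $-\nabla^2$ with eigenvalue
$d^2/4+t^2$. By the Bochner--Godement theorem, every continuous invariant
covariance has a unique representation $C=\int\varphi_t\,\dd\sigma_C(t)$,
where $\sigma_C$ is a finite positive measure on
$[0,\infty)\cup i(0,d/2]$. A compactly supported integrable radial
function $k$ has an entire spherical transform
$\hat k(t)=\int\dd V\,k\,\varphi_t$. By the Paley--Wiener theorem, the
Fourier transform of a smooth even function supported in $[-R,R]$ equals
$\hat k$ for a smooth radial $k$ supported in the ball of radius $R$.
Finally, as distributions,
\begin{equation}
 G_{\Delta_+}=\int_0^\infty\dd t\,\frac{\varpi(t)}{t^2+\nu^2}\,\varphi_t,
 \qquad
 \varpi(t)=c_d\left|\frac{\Gamma(\frac d2+it)}{\Gamma(it)}\right|^2,
 \label{eq:green}
\end{equation}
where $\varpi$ is the Plancherel density and $c_d>0$ is a constant.

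The difference of the two Green functions is a regular radial solution of
the field equation, so
\begin{equation}
 G_{\Delta_-}=G_{\Delta_+}+b\,\varphi_{i\nu}.
 \label{eq:alt}
\end{equation}
Here $b>0$, because $\varphi_{i\nu}>0$ and $G_{\Delta_-}$ dominates at
large distance. We set $b=0$ in standard quantization.

We call a continuous invariant covariance $C$ a \emph{regulated
propagator} if $C=G_\Delta$ for $\ell\geq\ell_0$, for some $\ell_0>0$.
Then $h=C-G_\Delta$ is integrable and compactly supported, and
\begin{equation}
 \dd\sigma_C=\frac{\rho(t)\,\varpi(t)}{t^2+\nu^2}\,\dd t+b\,\delta_{i\nu},
 \qquad \rho(t)=1+(t^2+\nu^2)\hat h(t).
 \label{eq:sigmaC}
\end{equation}
To see this, convolve $C=G_\Delta+h$ twice with a radial test function,
so that all the measures become finite, and apply uniqueness. The
function $\rho$ is entire and $\rho(i\nu)=1$. Hence $\sigma_C$ always has
a nonzero continuous part, and its only possible atom is the one shown.

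\paragraph{Automorphic functions.}
A lattice is a discrete subgroup $\Gamma\subset\cG$ such that
$\Gamma\backslash\cG$ has finite volume. Let $F$ be a real continuous
function in $L^2(\Gamma\backslash\HH)$, and let $g$ be uniform on
$\Gamma\backslash\cG$. The random function $X\mapsto F(gX)$ has an
invariant law. Since spherical averaging acts on each spectral component
of the Laplacian as multiplication by $\varphi_t$,
\begin{equation}
 \EE_g[F(gX)F(gY)]=\int\dd\sigma_F(t)\,\varphi_t(X,Y),
 \label{eq:sigmaF}
\end{equation}
where $\sigma_F$ is the spectral measure of $F$ for the Laplacian on the
quotient, with total volume normalized to one.

A noncompact quotient has finitely many cusps. Place one at $z=\infty$.
Its stabilizer $\Gamma_\infty$ preserves $z$ and contains, with finite
index, a lattice $\Lambda$ of translations of $x\in\RR^d$. For large $Y$,
the region $\Gamma_\infty\backslash\{z>Y\}$ embeds in
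$\Gamma\backslash\HH$ \cite{Ratcliffe}. The \emph{constant term} of $F$
at this cusp is the average $F_0(z)$ of $F(z,x)$ over
$x\in\RR^d/\Lambda$. We need two statements from the spectral theory of
Selberg and Langlands \cite{Langlands}. If the quotient is compact, or if
all constant terms of $F$ vanish, then $\sigma_F$ is purely atomic. If
$\sigma_F$ has no atoms, then $F$ is an Eisenstein wave packet,
\begin{equation}
 F=\sum_{\text{cusps }\mathfrak a}\int_0^\infty\dd t\,
 h_{\mathfrak a}(t)\,E_{\mathfrak a}\bigl(\,\cdot\,,\tfrac d2+it\bigr),
 \qquad h_{\mathfrak a}\in L^2(0,\infty).
 \label{eq:packet}
\end{equation}

\subsection{Neural fields and parameter counting}
\label{sec:neurons}

For $J\in C_c^\infty(\HH)$ we write $f[J]=\int\dd V\,Jf$. A \emph{neuron
with $p$ parameters} consists of a probability measure $q$ on $\RR^p$ and
a measurable family of continuous functions $f_\eta:\HH\to\RR$. We require
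that for each $J$ there be countably many Borel sets, covering $q$-almost
all of $\RR^p$, on each of which $\eta\mapsto f_\eta[J]$ is Lipschitz.
This is the meaning of ``piecewise Lipschitz''.

The condition holds for networks of any depth built from locally
Lipschitz activations, and for the Bessel--cosine neurons of
Ref.~\cite{AAB}. Some condition of this kind is needed for the count to
have content \cite{FHM,FerkoMutchler}. A countable label costs no
parameter, since different labels can be assigned to disjoint regions of
$\RR^p$. In the same way, a uniform point of $\Gamma\backslash\cG$ costs
$n_d$ parameters: one divides a fundamental domain among countably many
coordinate charts. We call a neuron \emph{smooth} if $q$ has a density on
an open set $U$ and $f_\eta(X)$ is $C^\infty$ on $U\times\HH$. All the
neurons that we construct are smooth.

Let $\phi_N$ be the field \eqref{eq:network}, with the $\eta_i$ drawn from
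$q$ and all variables independent. Integrating out the output weights
gives
\begin{equation}
 \EE\,e^{is\phi_N[J]}=\Bigl(\EE_\eta\,e^{-s^2f_\eta[J]^2/2N}\Bigr)^N .
\end{equation}
The left-hand side, as a function of $s$, therefore determines the law of
$f_\eta[J]^2$. This in turn determines $\EE\,e^{i\varepsilon f_\eta[J]}$,
where $\varepsilon=\pm1$ is an independent fair sign. It follows that
$\phi_N$ has an invariant law for one value of $N$ if and only if
$\varepsilon f_\eta$ has an invariant law, and then this holds for all
$N$. We call such a neuron \emph{symmetric}. Its covariance
$\EE[f_\eta(X)f_\eta(Y)]$ is that of $\phi_N$ at every width.

A nonzero symmetric neuron cannot have a BDHM limit of its own. The law
of $|f_\eta(z,x)|$ is independent of $z$, so it cannot decay as
$z^\Delta$. In particular, the neurons of Ref.~\cite{AAB} are not
symmetric, and in the symmetric case the boundary limit must be taken in
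correlation functions.

\subsection{Classification of minimal neurons}
\label{sec:classification}

\begin{theorem}
\label{thm:class}
Let $f_\eta$ be a symmetric neuron with $p$ parameters, and let $P$ be
the law of $\varepsilon f_\eta$.
\begin{enumerate}
\item[(i)] If $p<n_d$, then $f_\eta$ is almost surely constant on $\HH$.
\item[(ii)] If $p=n_d$, there are countably many lattices $\Gamma_j$,
nonconstant continuous functions $F_j$ on $\Gamma_j\backslash\HH$, and
weights $w_j>0$ such that
\begin{equation}
 P=P_0+\sum_jw_j\,\mathrm{Law}\bigl[X\mapsto F_j(gX)\bigr].
 \label{eq:mixture}
\end{equation}
Here $g$ is uniform on $\Gamma_j\backslash\cG$ and $P_0$ is supported on
constants.
\item[(iii)] If $p=n_d$ and the covariance is a regulated propagator,
then some $F_j$ has a nonzero constant term at a cusp. In standard
quantization every $\Gamma_j$ has a cusp and every $F_j$ has the form
\eqref{eq:packet}.
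\end{enumerate}
\end{theorem}

We write $n=n_d$ and let $\cG$ act on $C(\HH)$ by $g\cdot f=f\circ g^{-1}$.
We also fix a countable dense set of test functions $J_k$.

\paragraph{Stabilizers are discrete.}
The Lie algebra $\mathfrak s_f$ of the stabilizer of $f$ consists of the
Killing fields $\zeta$ with $f[\zeta J_k]=0$ for all $k$. It depends
measurably on $f$, and $\mathfrak s_{g\cdot f}=\mathrm{Ad}_g\mathfrak s_f$.
Thus $\mathfrak s_f$ defines a random line in the exterior algebra of
$\mathfrak g=\mathfrak{so}(d+1,1)$, with an invariant law.

We now use Furstenberg's argument \cite{Furstenberg}. Let $\zeta$ generate
a boundary translation or a special conformal transformation. Then
$\mathrm{Ad}_{\exp(t\zeta)}$ is polynomial in $t$, so the orbit of any
line converges as $t\to\infty$ to a line fixed by this one-parameter
group. An invariant law equals its image under this limit, and is
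therefore supported on fixed lines. The $2d$ groups of this type along the
coordinate axes generate $\cG$. Hence $\mathfrak s_f$ is almost surely an
ideal. Since $\mathfrak g$ is simple, almost every $f$ is either constant
or has $\mathfrak s_f=0$.

If $\mathfrak s_f=0$, the linear forms $\zeta\mapsto f[\zeta J_k]$ span
$\mathfrak g^*$. We can then choose $n$ of the test functions so that the
map
\begin{equation}
 \Pi(f)=\bigl(f[J_{k_1}],\ldots,f[J_{k_n}]\bigr)\in\RR^n
\end{equation}
makes $g\mapsto\Pi(g\cdot f)$ a local diffeomorphism at the identity. Let
$O_\Pi$ be the open set of $f$ with this property. The countably many
sets $O_\Pi$ cover almost all nonconstant functions.

\paragraph{Counting fibers.}
Assume $p\leq n$ and fix $\Pi$. By the Lipschitz assumption and Lusin's
theorem, almost all pairs $(\varepsilon,\eta)$ lie in countably many
compact sets on which $\varepsilon f_\eta\in C(\HH)$ is continuous and
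$\Pi(\varepsilon f_\eta)$ is Lipschitz. The image $E\subset C(\HH)$ of
these sets is $\sigma$-compact and has $P(E)=1$. A Lipschitz map from a
compact subset of $\RR^p$ to $\RR^n$ has a null image if $p<n$. If $p=n$,
almost all its fibers are finite, by the area formula
\cite[3.2.3]{Federer}. Therefore, for Lebesgue-almost every $y\in\RR^n$,
the set $E_y=E\cap\Pi^{-1}(y)$ is empty if $p<n$ and countable if $p=n$.

Put $P'=P$ if $p<n$. If $p=n$, let $P'$ be the restriction of $P$ to the
complement of the countably many orbits of positive mass. In both cases
$P'$ is invariant, and $P'(\cG\cdot E_y)=0$ for almost every $y$. We apply
Fubini's theorem to the $\sigma$-compact set
\begin{equation}
 \{(g\cdot e,\Pi(e)):\ g\in\cG,\ e\in E\}\subset C(\HH)\times\RR^n .
\end{equation}
Its section at $y$ is $\cG\cdot E_y$, so for $P'$-almost every $f$ the
other section
\begin{equation}
 Z_f=\{\Pi(g\cdot f):\ g\in\cG,\ g\cdot f\in E\}
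\end{equation}
is Lebesgue null. On the other hand, invariance implies that for
$P'$-almost every $f$ we have $g\cdot f\in E$ for Haar-almost every $g$.
If such an $f$ lies in $O_\Pi$, then $Z_f$ has positive measure. We
conclude that $P'(O_\Pi)=0$ for every $\Pi$, so $P'$ is supported on
constants. This proves (i).

An orbit of positive mass that consists of nonconstant functions is a
copy of $\cG/\Gamma$ with $\Gamma$ discrete, and it carries a finite
invariant measure. Thus $\Gamma$ is a lattice and the measure is uniform.
This proves (ii).

\paragraph{The propagator forces cusps.}
If the covariance is finite, each $F_j$ is square integrable. Equations
\eqref{eq:sigmaF} and \eqref{eq:mixture} give
\begin{equation}
 \sigma_C=\Bigl(\int\dd P_0\,f^2\Bigr)\delta_{id/2}+\sum_jw_j\,\sigma_{F_j}.
 \label{eq:sigma-sum}
\end{equation}
By \eqref{eq:sigmaC} the left-hand side is not purely atomic. Hence some
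$\sigma_{F_j}$ is not purely atomic, and this $F_j$ has a nonzero constant
term at a cusp. In standard quantization $\sigma_C$ has no atoms, so no
$\sigma_{F_j}$ has any. This proves (iii).

We call a symmetric neuron with $n_d$ parameters \emph{minimal}. The
contrast with flat space comes from the first step of the proof. A plane
wave has a large continuous stabilizer, and simplicity of $\cG$ rules out
such stabilizers in an invariant ensemble.

\section{Horoball neurons and the massive propagator}
\label{sec:horoball}

We now show that a single lattice suffices. The neuron is supported on
disjoint horoballs, with signs arranged so that distinct horoballs do not
contribute to the covariance.

\begin{theorem}
\label{thm:exist}
Let $d\geq1$, $\nu\geq0$ and $\ell_0>0$. There is a smooth minimal neuron
whose covariance equals $G_{\Delta_+}$ at distances $\ell\geq\ell_0$. Its
fourth moment is finite if $\Delta_+>3d/4$, and all its moments are
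finite if $\Delta_+\geq d$.
\end{theorem}

\subsection{A signed horoball packing}

Let $\cL=\ZZ^{d+1,1}$ and $v_*=(1,1,0,\ldots,0)$. Let $V$ be the set of
primitive future-pointing null vectors $v\in\cL$ such that
\begin{equation}
 v\equiv s(v)\,v_*\pmod 5,\qquad s(v)\in\{+1,-1\}.
\end{equation}
Both $V$ and the sign $s$ are preserved by the group $\Gamma$ of integral
matrices in $\cG$ that are congruent to the identity modulo five. This
group is a lattice \cite{BHC}.

For distinct $v,w\in V$, the number $-v\cdot w$ is a positive multiple of
five. In the rest frame of $X$ we have $-v\cdot w\leq2v^0w^0$, and so
\begin{equation}
 y_v(X)\,y_w(X)\leq\frac{2}{-v\cdot w}\leq\frac25 .
 \label{eq:disjoint}
\end{equation}
The horoballs $\{y_v\geq1\}$ are therefore disjoint. Only finitely many
meet a given compact set, since an upper bound on $-X\cdot v$ confines
$v$ to a bounded region.

Let $\psi$ be a real smooth function on $(0,\infty)$ that vanishes for
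$y\leq1$ and satisfies $\int\psi^2y^{-d-1}\dd y<\infty$. We define
\begin{equation}
 F(X)=\sum_{v\in V}s(v)\,\psi\bigl(y_v(X)\bigr),
 \qquad f_g(X)=F(gX),
 \label{eq:horoball-neuron}
\end{equation}
with $g$ uniform on $\Gamma\backslash\cG$. This is a smooth minimal neuron.

The mean of the random measure $\sum_v\delta_{g^{-1}v}$ is an invariant
measure on the future light cone, and it is locally finite because the
horoballs are disjoint. Writing $\xi=y^{-1}(1,\omega)$, it must equal
$\mathfrak c\,y^{-d-1}\dd y\,\dd\omega$ for some $\mathfrak c>0$. The
constant $\mathfrak c/d$ is the fraction of the volume covered by the
packing. In particular,
\begin{equation}
 \EE\,|f_g(X)|^k=\mathfrak c\int_1^\infty\frac{\dd y}{y^{d+1}}\,|\psi(y)|^k .
 \label{eq:moments}
\end{equation}

The purpose of the signs is the following identity, which is proved in
Appendix~\ref{app:constant}.

\begin{lemma}
\label{lem:constant}
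Let $v\in V$, and let $U_v\cong\RR^d$ be the group of translations along
the horospheres of $v$. Then $\Gamma\cap U_v$ is a lattice in $U_v$, and
the average of $F$ over $U_v/(\Gamma\cap U_v)$ is $s(v)\,\psi(y_v)$.
\end{lemma}

Let $\Gamma_v$ be the stabilizer of $v$ in $\Gamma$. Unfolding one of the
two sums in the covariance gives
\begin{equation}
 \EE[f_g(X)f_g(Y)]=\frac1{\mathrm{vol}(\Gamma\backslash\cG)}
 \sum_{v\in\Gamma\backslash V}s(v)\int_{\Gamma_v\backslash\cG}\dd g\;
 \psi\bigl(y_v(gX)\bigr)F(gY).
\end{equation}
This converges absolutely by \eqref{eq:moments} with $k=2$. The first
factor in the integrand is invariant under left multiplication by $U_v$,
and $\Gamma\cap U_v$ has finite index in $\Gamma_v$. We may therefore
replace $F$ by the average in Lemma~\ref{lem:constant}. Folding the sum
back, we obtain
\begin{align}
 \EE[f_g(X)f_g(o)]
 &=\EE\sum_{v\in V}\psi\bigl(y_v(gX)\bigr)\psi\bigl(y_v(go)\bigr)
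 \nonumber\\
 &=\mathfrak c\int_{S^d}\dd\omega\int_0^\infty\frac{\dd y}{y^{d+1}}\,
 \psi\bigl(y\,y_{(1,\omega)}(X)\bigr)\,\psi(y).
\end{align}
The arithmetic now enters only through $\mathfrak c$. We introduce the
Mellin representation
\begin{equation}
 \psi(y)=\frac1{2\pi}\int_\RR\dd t\,\Psi(t)\,y^{d/2+it}.
 \label{eq:mellin}
\end{equation}
Plancherel's theorem in the variable $\log y$, followed by
\eqref{eq:spherical}, gives
\begin{equation}
 \EE[f_g(X)f_g(Y)]=\frac{\mathfrak c}{\pi}\int_0^\infty\dd t\,
 |\Psi(t)|^2\,\varphi_t(X,Y).
 \label{eq:horoball-cov}
\end{equation}

\subsection{The activation function}

It remains to factorize the spectral density in \eqref{eq:green} in such
a way that $\psi$ vanishes for $y\leq1$. Choose a nonnegative
$\kappa\in C_c^\infty((0,\ell_0))$, and set
$\tilde\kappa(t)=\int\dd u\,\kappa(u)e^{-itu}$. We normalize $\kappa$ so
that $\rho(t)=\tilde\kappa(t)\tilde\kappa(-t)$ satisfies $\rho(i\nu)=1$,
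and define
\begin{equation}
 \Psi(t)=\sqrt{\frac{\pi c_d}{\mathfrak c}}\;
 \frac{\Gamma(\frac d2+it)}{\Gamma(it)}\,\frac{\tilde\kappa(t)}{\nu+it}.
 \label{eq:activation}
\end{equation}
This function is holomorphic and rapidly decreasing in the half-plane
$\mathrm{Re}(it)\geq0$. For $\nu=0$ the apparent pole at $t=0$ is canceled
by $1/\Gamma(it)$. Closing the contour in \eqref{eq:mellin} shows that
$\psi(y)=0$ for $y\leq1$. The function $\psi$ is smooth, and it is real
because $\Psi(-t)=\overline{\Psi(t)}$ for real $t$. The square
integrability required above follows from $\Psi\in L^2(\RR)$.

Substitution into \eqref{eq:horoball-cov} gives
\begin{equation}
 C=\int_0^\infty\dd t\,\frac{\rho(t)\varpi(t)}{t^2+\nu^2}\,\varphi_t
 =k*G_{\Delta_+},\qquad \hat k=\rho .
 \label{eq:smoothC}
\end{equation}
By the Paley--Wiener theorem, $k$ is smooth and supported in a ball of
radius less than $\ell_0$. If $\ell(X,Y)\geq\ell_0$, the function
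$G_{\Delta_+}(\cdot,Y)$ is an eigenfunction with $t=i\nu$ on that ball
around $X$. Its spherical means about $X$ are therefore proportional to
$\varphi_{i\nu}$, and
\begin{equation}
 C(X,Y)=\hat k(i\nu)\,G_{\Delta_+}(X,Y)=G_{\Delta_+}(X,Y).
\end{equation}

Finally, $\Psi$ has no poles for $\mathrm{Re}(it)>-\min(\nu,d/2)$. Shifting
the contour gives $\psi(y)=O(y^\beta)$ as $y\to\infty$, for every
$\beta>\max(d-\Delta_+,0)$. The statements about moments follow from
\eqref{eq:moments}, and Theorem~\ref{thm:exist} is proved.

As a check, take $d=2$ and formally remove the regulator. Then
$\Psi\propto it/(\nu+it)$, and
\begin{equation}
 \psi(y)\propto\delta(y-1)-\nu\,y^{1-\nu}\,\mathbf 1_{y>1}.
\end{equation}
Each horoball carries a shell with a power-law interior. Direct
integration over the light cone gives a covariance proportional to
$e^{-\nu\ell}/\sinh\ell$, which is the $\AdS_3$ propagator.

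\subsection{Alternative quantization and admissible masses}

In alternative quantization the spectral measure has an atom, and a
minimal neuron must account for it.

\begin{corollary}
\label{cor:alt}
In alternative quantization, a minimal neuron whose covariance is a
regulated propagator exists if and only if $-m^2=\Delta(d-\Delta)$ is an
$L^2$ eigenvalue of $-\nabla^2$ on $\Gamma'\backslash\HH$ for some lattice
$\Gamma'$. For $d\geq2$ only countably many masses have this property.
For $d=1$ every mass with $\Delta_->0$ has it.
\end{corollary}

For necessity, the atom at $i\nu$ in \eqref{eq:sigmaC} must belong to some
$\sigma_{F_j}$ in \eqref{eq:sigma-sum}, and it corresponds to the
eigenvalue $d^2/4-\nu^2=-m^2$. Conversely, let $F'$ be a real
eigenfunction with this eigenvalue and unit mean square. Use
$\sqrt2\,F(gX)$ from \eqref{eq:horoball-neuron} or $\sqrt{2b}\,F'(g'X)$,
with probability one half each, where $g'$ is uniform on
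$\Gamma'\backslash\cG$. By \eqref{eq:alt}, the covariance equals
$G_{\Delta_-}$ beyond $\ell_0$.

Lattices in $\cG$ are finitely presented, so there are countably many up
to isomorphism. For $d\geq2$, Mostow--Prasad rigidity states that
isomorphic lattices have isometric quotients \cite{Mostow,Prasad}, and
each quotient has countably many eigenvalues. For $d=1$ we need every
value in $(0,\frac14)$. The first nonzero eigenvalue is continuous on the
connected Teichm\"uller space of genus two, and it tends to zero when a
separating geodesic is pinched \cite{Buser}. It exceeds $\frac14$ on the
Bolza surface \cite{StrohmaierUski}, so it takes all these values.

\section{Boundary observables from symmetric neurons}
\label{sec:boundary}

For a boundary test function $J\in C_c^\infty(\RR^d)$ we write
\begin{equation}
 f_z[J]=\int\dd^dx\,J(x)f(z,x),
\end{equation}
and similarly $\phi_{N,z}[J]$. As in Ref.~\cite{AAB}, BDHM correlators are
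limits of correlators of $A_\Delta^{-1/2}z^{-\Delta}\phi_{N,z}[J]$ as
$z\to0$, at fixed regulator and width. We use only test functions with
pairwise disjoint supports, so contact terms play no role. For any
regulated propagator, the two-point function converges to
$|x-y|^{-2\Delta}$.

\subsection{The four-point function of a minimal neuron}
\label{sec:obstruction}

\begin{theorem}
\label{thm:nogo}
Let $f$ be a minimal neuron with a finite fourth moment, whose covariance
is a regulated propagator in either quantization. For every $\delta>d/4$
there are $J_1,\ldots,J_4\in C_c^\infty(\RR^d)$ with pairwise disjoint
supports such that
\begin{equation}
 \limsup_{z\to0}\;z^{-4\delta}\,\Bigl|\EE\prod_{a=1}^4f_z[J_a]\Bigr|=\infty .
 \label{eq:nogo}
\end{equation}
If $4\Delta>d$, the BDHM four-point function of $\phi_N$ therefore does
not exist for any finite $N$.
\end{theorem}

For the horoball neuron the mechanism is easy to picture. Four separated
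points at height $z$ lie in one horoball with probability of order $z^d$,
which is much larger than $z^{4\Delta}$. The proof shows that no choice of
lattices and automorphic functions can cancel this effect. We first bound
a positive quantity from below, and then pass to separated points. All
the expectations are even in $f$, so we may assume that $f$ itself has
the law \eqref{eq:mixture}.

\paragraph{A lower bound from the cusp.}
Fix a nonnegative $\chi\in C_c^\infty((-1,1)^d)$ with
$\sum_{c\in\ZZ^d}\chi(x-c)=1$. In particular $\int\chi=1$. We claim that
\begin{equation}
 \EE\,f_z[\chi]^4\geq\mathrm{const}\cdot z^d
 \qquad\text{for small }z,
 \label{eq:lower}
\end{equation}
with a positive constant.

By Theorem~\ref{thm:class}(iii), some component $F=F_j$ has a constant
term $F_0\not\equiv0$ at a cusp. After translating $F$ and conjugating
its lattice, we may place this cusp at $z=\infty$. Write
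$g=n_\beta a_sk$, where $n_\beta$ is a translation by $\beta\in\RR^d$,
$a_s$ is a dilation by $s$, and $k$ belongs to the stabilizer $K$ of
$o=(z{=}1,x{=}0)$. Haar measure is $s^{-d-1}\dd\beta\,\dd s\,\dd k$. We
restrict the expectation to this component and to the embedded region
$s>Y$. Jensen's inequality for the average over $\beta\in\RR^d/\Lambda$
then gives
\begin{equation}
 \EE\,f_z[\chi]^4\geq\mathrm{const}\int_Y^\infty\frac{\dd s}{s^{d+1}}
 \int_K\dd k\left(\int\dd^dx\,\chi(x)\,
 F_0\bigl(s\,H_k(z,x)\bigr)\right)^4,
 \label{eq:jensen}
\end{equation}
where $H_k(z,x)$ is the $z$-coordinate of the point $k(z,x)$.

Since $F_0$ is continuous, there are $y_0,\tau,c_0>0$ such that $F_0$ has
a fixed sign and $|F_0|\geq c_0$ on $[y_0e^{-2\tau},y_0e^{2\tau}]$. Let
$\xi$ be the null vector with $y_\xi=z$, and let $X$ be the point $(z,x)$.
Then $z/H_k=-zX\cdot k^{-1}\xi$, and the vector $zX$ is bounded for
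$z\leq1$ and $x\in[-1,1]^d$. For $k$ in a fixed neighborhood of the
identity we thus have $e^{-\tau}\leq H_k/z\leq e^\tau$ throughout this
range. For these $k$, and for $e^{-\tau}\leq sz/y_0\leq e^\tau$, the inner
integral in \eqref{eq:jensen} has absolute value at least $c_0$. When $z$
is small, this range of $s$ lies above $Y$ and has measure proportional
to $z^d$. This proves \eqref{eq:lower}.

\paragraph{Passing to separated points.}
The left-hand side of \eqref{eq:lower} includes coincident points. The
next lemma, proved in Appendix~\ref{app:scales}, uses dilation symmetry to
show that they cannot be responsible for the bound.

\begin{lemma}
\label{lem:scales}
Let $f$ be a continuous random field with an invariant law and a finite
fourth moment, and let $0<\delta<d/2$. Suppose that
$\EE\prod_{a=1}^4f_z[J_a]=O(z^{4\delta})$ as $z\to0$, for every four test
functions with pairwise disjoint supports. Then
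$\EE\,f_z[\chi]^4=O(z^{4\delta})$.
\end{lemma}

For $d/4<\delta<d/2$, this conclusion contradicts \eqref{eq:lower}. Hence
\eqref{eq:nogo} holds for such $\delta$, and then also for all larger
$\delta$. For the network, independence of the neurons gives
\begin{equation}
 \EE\prod_{a=1}^4\phi_{N,z}[J_a]=\frac3N\,\EE\prod_{a=1}^4f_z[J_a]
 +\Bigl(1-\frac1N\Bigr)\sum_{(ab|ce)}
 \EE\bigl[f_z[J_a]f_z[J_b]\bigr]\,\EE\bigl[f_z[J_c]f_z[J_e]\bigr].
\end{equation}
The sum over the three pairings is $O(z^{4\Delta})$. Taking
$\delta=\Delta$ in \eqref{eq:nogo} completes the proof of
Theorem~\ref{thm:nogo}.

\subsection{Boundary correlators with one additional parameter}
\label{sec:universal}

The rigidity found so far is confined to $p=n_d$.

\begin{theorem}
\label{thm:universal}
Let $\Phi$ be a continuous random field on $\HH$ with an invariant law
and finite moments, and let $\ell_0>0$. There is a smooth neuron $f$ with
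$n_d+1$ parameters, an invariant law and finite moments, such that
\begin{equation}
 \EE\bigl[f(X_1)\cdots f(X_r)\bigr]=\EE\bigl[\Phi(X_1)\cdots\Phi(X_r)\bigr]
 \label{eq:match}
\end{equation}
for every $r$ and all points at mutual distances at least $\ell_0$.
\end{theorem}

\paragraph{Unbiased rounding.}
Fix a countable $\mathbb Q$-linear subspace $D\subset C^\infty(\HH)$ that
is dense in $C(\HH)$, together with an enumeration of $D$. Given a compact
set $B$ and $h\in C(\HH)$, let $h_k$ be the first element of $D$ with
$\sup_B|h-h_k|<2^{-k}$. Draw $k\geq1$ with probability $2^{-k}$, and put
\begin{equation}
 R=h_0+2^k(h_k-h_{k-1})\in D .
\end{equation}
On $B$ we have $|R-h|\leq4$, and $\EE R=h$ because the sum over $k$
telescopes. We call $R$ a rounding of $h$ on $B$.

\paragraph{An invariant field with discrete data.}
Take any lattice $\Gamma$. Choose countably many nonnegative smooth
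functions $u_j$, with compact supports $B_j$ of diameter less than
$\ell_0$, such that $\sum_{\gamma\in\Gamma}\sum_ju_j\circ\gamma^{-1}=1$ is
a locally finite partition of unity. Given $\Phi$, let $R_{\gamma,j}$ be
independent roundings of $\Phi\circ\gamma$ on $B_j$, and define
\begin{equation}
 \widetilde\Phi(X)=\sum_{\gamma,j}u_j(\gamma^{-1}X)\,R_{\gamma,j}(\gamma^{-1}X).
 \label{eq:rounded}
\end{equation}
Then $|\widetilde\Phi-\Phi|\leq4$ and
$\EE[\widetilde\Phi(X)\,|\,\Phi]=\Phi(X)$. Points at distance at least
$\ell_0$ involve disjoint sets of indices $(\gamma,j)$. Conditional
independence therefore gives \eqref{eq:match} for $\widetilde\Phi$.

Replacing $\Phi$ by $\Phi\circ\gamma_0$, with $\gamma_0\in\Gamma$, only
relabels the indices. Hence the law of $\widetilde\Phi$ is
$\Gamma$-invariant. If $g$ is independent and uniform on a fundamental
domain for $\Gamma\backslash\cG$, the field $f(X)=\widetilde\Phi(gX)$ has a
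$\cG$-invariant law. It still satisfies \eqref{eq:match}, because $\Phi$
is invariant.

\paragraph{The parameters.}
The family $(R_{\gamma,j})$ is a random point of a countable product of
copies of the discrete set $D$. It can therefore be realized as a Borel
function of one uniform variable $\theta\in[0,1]$. By Lusin's theorem,
this function is continuous on each of a sequence of disjoint compact
sets $K_l\subset[0,1]$ of total measure one. Translate $K_l$ by $2l$. The
union of the translates is a closed subset of $\RR$ of Lebesgue measure
one, and we take $\theta$ to be uniform on it. On this set each
$R_{\gamma,j}$ is a locally constant function of $\theta$. A partition of
unity extends it to a smooth map from $\RR$ to $C^\infty(\HH)$. Since the
sum \eqref{eq:rounded} is locally finite, $f$ is then smooth in
$(g,\theta,X)$. This proves Theorem~\ref{thm:universal}.

\paragraph{The free scalar.}
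Let $\Phi$ be the centered Gaussian field with covariance
$k*G_{\Delta_+}+b\,\varphi_{i\nu}$, with $k$ as in \eqref{eq:smoothC}.
This covariance is smooth, so $\Phi$ has a continuous version, and it
equals $G_\Delta$ beyond $\ell_0$ in either quantization. The covariance
of the resulting neuron $f$ is again a regulated propagator.

At mutual distances at least $\ell_0$, the correlators of $\phi_N$ are
unchanged if each neuron is replaced by an independent copy of $\Phi$.
Given the output weights, the latter network is Gaussian, with covariance
multiplied by $|a|^2/N$. Using $\EE|a|^{2r}=N(N+2)\cdots(N+2r-2)$, we find
\begin{equation}
 \lim_{z\to0}\,\EE\prod_{i=1}^{2r}
 \frac{\phi_N(z,x_i)}{\sqrt{A_\Delta}\,z^\Delta}
 =\prod_{j=0}^{r-1}\Bigl(1+\frac{2j}N\Bigr)
 \sum_{\text{pairings}}\ \prod_{(ab)}\frac1{|x_a-x_b|^{2\Delta}},
 \label{eq:boundary-all}
\end{equation}
locally uniformly in distinct boundary points. Odd correlators vanish.
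These functions are conformally covariant at every width. If the Gaussian
output weights are replaced by fair signs, the prefactor is absent and
they are exactly the correlators of the generalized free field.

Combining Theorems~\ref{thm:class}, \ref{thm:nogo}
and~\ref{thm:universal} gives the following count.

\begin{corollary}
Let $4\Delta>d$, in either quantization, and fix a finite width $N$.
Consider symmetric neurons with a finite fourth moment, whose covariance
is a regulated propagator, and for which the BDHM four-point function of
$\phi_N$ exists at separated points. The least number of parameters of
such a neuron is $n_d+1$.
\end{corollary}

\section{Discussion and conclusions}
\label{sec:discussion}

We have found three regimes for neurons with exact AdS symmetry. Below
$n_d$ parameters there are only constants. At $n_d$ parameters the neuron
is automorphic, the propagator forces a cusp, and for $4\Delta>d$ the cusp
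obstructs the boundary four-point function. At $n_d+1$ parameters any
continuous invariant field with finite moments can be matched at
separated points. The negative statements hold for piecewise Lipschitz
architectures, while the constructions are smooth and use parameter
densities.

These results add to the observation of Ref.~\cite{AAB} that different
bulk architectures can share boundary data. The neurons of
Sections~\ref{sec:horoball} and~\ref{sec:universal} have the same symmetry
and the same propagator beyond $\ell_0$. When the first has a finite
fourth moment, only the second has a boundary four-point function at
finite width. For the first, the order of limits therefore matters. The
Gaussian limit $N\to\infty$ has the usual boundary correlators, whereas
the limit $z\to0$ at fixed $N$ diverges. The range $4\Delta>d$ in which
this is proved is also the range in which the quartic contact diagram
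converges without boundary counterterms \cite{AAB}.

The scope of the constructions is limited in several ways. The additional
parameter in Theorem~\ref{thm:universal} stores infinitely many discrete
labels, although any bounded region reads only finitely many of them. The
theorem shows that the count is sharp, and it is not proposed as an
efficient sampler. It applies to an interacting theory only once a
suitable invariant field $\Phi$ is given. All statements are at fixed
short-distance regulator, and we make no claim of reflection positivity.

Some questions remain open. Theorem~\ref{thm:nogo} does not decide whether
a minimal neuron can have a boundary four-point function when
$4\Delta\leq d$, which can occur only in alternative quantization.
Theorem~\ref{thm:exist} guarantees a finite fourth moment only for
$\Delta_+>3d/4$. We also do not know how many parameters are needed for
\eqref{eq:boundary-all} if the dependence on them is required to be real
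analytic.

\appendix

\section{The constant term of the horoball sum}
\label{app:constant}

Here we prove Lemma~\ref{lem:constant}. Fix $v\in V$. Since $\cL$ is
unimodular and $v$ is primitive, there is $v'\in\cL$ with
$v\cdot v'=-1$. Put $e=v'\cdot v'\in\ZZ$. The Gram matrix of $v$ and $v'$
has determinant $-1$, so
\begin{equation}
 \cL=\ZZ v\oplus\ZZ v'\oplus\cL_0,
\end{equation}
where the orthogonal complement $\cL_0$ is positive definite of rank $d$.
The future-pointing null vectors that are not proportional to $v$ are
\begin{equation}
 w(c,u)=a\,v+c\,v'+u,\qquad a=a(u)=\frac{|u|^2+ec^2}{2c},
\end{equation}
with $c=-v\cdot w>0$ and $u\in\cL_0\otimes\RR$.

The group $U_v$ consists of the maps $T_\beta$, for
$\beta\in\cL_0\otimes\RR$, given by
\begin{equation}
 T_\beta v=v,\qquad T_\beta u=u+(u\cdot\beta)v,\qquad
 T_\beta v'=v'+\beta+\tfrac12|\beta|^2v .
\end{equation}
For $\beta\in10\cL_0$ this map belongs to $\Gamma$, so $\Gamma\cap U_v$ is
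a lattice in $U_v$. Moreover, $T_\beta w(c,u)=w(c,u+c\beta)$.

The term $w=v$ of \eqref{eq:horoball-neuron} is invariant under $U_v$ and
gives the stated answer. We must show that the other terms average to
zero. By \eqref{eq:disjoint}, only finitely many integers $c$ contribute
on a given horosphere of $v$, and all of them are multiples of five. Fix
such a $c$. For $u\in\cL_0$, let $S(u)=s(v)\,s(w(c,u))$ if $w(c,u)\in V$,
and let $S(u)=0$ otherwise. Explicitly, $S(u)=\pm1$ precisely when
\begin{equation}
 u\in5\cL_0,\qquad a(u)\in\ZZ,\qquad a(u)\equiv\pm1\pmod5,
 \label{eq:conditions}
\end{equation}
and no prime divides all three of $a(u)$, $c$ and $u$.

For $k\in\cL_0$ we have
\begin{equation}
 a(u+2ck)=a(u)+2u\cdot k+2c|k|^2 .
\end{equation}
The change in $a$ is an integer divisible by every prime that divides
both $c$ and $u$. This includes five when $u\in5\cL_0$. Hence $S$ is a
function on the finite group $\cL_0/2c\cL_0$.

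On the horosphere, the functions $\psi(y_{w(c,u)})$ are the translates by
$u/c$ of a single function. That function has compact support, because a
horoball based at a finite boundary point is a Euclidean ball. The
average of the terms with this value of $c$ is therefore proportional to
\begin{equation}
 \Sigma_c=\sum_{u\in\cL_0/2c\cL_0}S(u).
\end{equation}

Choose an integer $r$ that is coprime to $2c$ and satisfies
$r\equiv2\pmod5$. Multiplication by $r$ permutes $\cL_0/2c\cL_0$, and
\begin{equation}
 a(ru)=r^2a(u)-ec\,\frac{r^2-1}2 .
\end{equation}
Suppose that $S(u)\neq0$. Since $r$ is odd, $a(ru)$ is an integer
congruent to $r^2a(u)$ modulo $c$. In particular,
$a(ru)\equiv-a(u)\pmod5$. A prime dividing $a(ru)$, $c$ and $ru$ would not
divide $r$, and so would divide $a(u)$, $c$ and $u$, which is excluded.
Thus $S(ru)=-S(u)$. Multiplication by $r$ maps the finite support of $S$
injectively into itself and reverses the sign of $S$. It follows that
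$\Sigma_c=0$, and the lemma is proved.

\section{Separated points and induction on scales}
\label{app:scales}

Here we prove Lemma~\ref{lem:scales}. We write $\|\cdot\|_k$ for the $L^k$
norm on the probability space, and fix an integer $M\geq2$ to be chosen
below.

\paragraph{A family of test functions closed under subdivision.}
Let $\cJ$ consist of the functions
\begin{equation}
 J(x)=\chi(x)\prod_{j=1}^k\chi(M^{-j}x+\beta_j),
 \qquad k\geq0,\quad\beta_j\in\RR^d .
\end{equation}
By the Leibniz rule and the convergence of $\sum_jM^{-j}$, their
derivatives of each order are uniformly bounded. Define
\begin{equation}
 \alpha(z)=\sup_{J\in\cJ}\|f_z[J]\|_4 .
\end{equation}
Since $0\leq J\leq\chi$, invariance gives $\alpha(z)\leq\|f(o)\|_4$ for
all $z$.

For $J\in\cJ$ write $J=\sum_cJ_c$, with $J_c(x)=J(x)\chi(Mx-c)$ and
$c\in\ZZ^d$. Only the indices with all $|c_i|\leq M$ contribute, and there
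are at most $(3M)^d$ of them. We have $J_c(x)=\tilde J_c(Mx-c)$, where
\begin{equation}
 \tilde J_c(y)=\chi(y)\,J\bigl((y+c)/M\bigr)\in\cJ .
\end{equation}
The map $(Mz,y)\mapsto(z,(y+c)/M)$ is an isometry. Therefore
$Y_c=f_z[J_c]$ has the same law as $M^{-d}f_{Mz}[\tilde J_c]$, and
\begin{equation}
 \|Y_c\|_4\leq M^{-d}\,\alpha(Mz).
 \label{eq:piece}
\end{equation}

\paragraph{Removing repeated indices.}
Divide the indices into $2^d$ classes according to $c$ modulo two. Within
one class, the functions $\chi(Mx-c)$ have disjoint supports. For a fixed
class, put $S=\sum_cY_c$ and $p_k=\sum_cY_c^k$. Let $Q$ be the sum of
$Y_{c_1}Y_{c_2}Y_{c_3}Y_{c_4}$ over ordered quadruples of distinct indices.
Newton's identity reads
\begin{equation}
 S^4=Q+6S^2p_2-3p_2^2-8Sp_3+6p_4 .
\end{equation}
We use $p_4\leq p_2^2$ and $8|Sp_3|\leq8|S|p_2^{3/2}\leq4S^2p_2+4p_2^2$,
followed by $10S^2p_2\leq\frac12S^4+50p_2^2$. This gives the pointwise
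bound
\begin{equation}
 S^4\leq2Q+114\,p_2^2 .
 \label{eq:pointwise}
\end{equation}

For four fixed disjoint compact sets, the forms
$z^{-4\delta}\,\EE\prod_af_z[J_a]$, with $0<z\leq1$, are continuous and
multilinear on the Fr\'echet spaces of test functions supported in those
sets. By hypothesis, they are bounded at each quadruple of test functions.
The Banach--Steinhaus theorem shows that they are uniformly bounded on
products of bounded sets. For fixed $M$ there are finitely many quadruples
of indices, and the $J_c$ range over bounded sets. Hence
$|\EE Q|\leq\mathrm{const}\cdot z^{4\delta}$ for $z\leq1$, uniformly in
$J\in\cJ$, with a constant that depends on $M$. Equation \eqref{eq:piece}
gives
\begin{equation}
 \|p_2\|_2\leq\sum_c\|Y_c\|_4^2\leq3^dM^{-d}\,\alpha(Mz)^2 .
\end{equation}

\paragraph{The recursion.}
We take expectations in \eqref{eq:pointwise}, take fourth roots, and sum
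over the $2^d$ classes. The result is
\begin{equation}
 \alpha(z)\leq C_M\,z^\delta+\kappa_d\,M^{-d/2}\,\alpha(Mz),
 \qquad \kappa_d=2^{d+2}\,3^{d/2},\qquad 0<z\leq1 .
\end{equation}
The constant $\kappa_d$ does not depend on $M$. Since $\delta<d/2$, we can
choose $M$ so that $\kappa_dM^{\delta-d/2}\leq\frac12$. The function
$\beta(z)=z^{-\delta}\alpha(z)$ then satisfies
$\beta(z)\leq C_M+\frac12\beta(Mz)$ for $z\leq1$, and
$\beta(z)\leq\|f(o)\|_4$ for $z\geq1$. Iterating the first inequality
gives $\beta(z)\leq2C_M+\|f(o)\|_4$ for all $z$. Since $\chi\in\cJ$, the
lemma follows.

\end{document}
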